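\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cov}{\operatorname{cover}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Active Mining of the Validity Domain of Separated Temporal Templates:\\ Optimal Simulation Exponents under Mat\'ern Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how many simulations are needed to find, up to robustness $\eps$, all valid instances of a signal temporal logic template with $q$ threshold and time parameters. The system is a known nominal model plus a Gaussian process that is Mat\'ern-$\nu$ in its $d$ inputs. The template may be nested arbitrarily, but it must be separated: no output is compared with the same number in both directions. Let $q\ge2$ and $\Lambda=\eps^{-1}\sqrt{\log(1/\eps)}$. For smooth systems with $\nu>2$, an active learning algorithm needs $O(\Lambda^{\min(q-1,d)/\nu})$ noise-free simulations, and some templates require this many. If the traces are only Lipschitz in time and the nominal model depends arbitrarily on the input, the optimal worst-case exponent is $\min\{(q-1)\min(\nu,2),d\}/\nu$ for every $\nu>0$. Noise of size $\sigma$ multiplies the bounds by $1+\sigma^2\Lambda^2$. Thus, for large $d$, the exponent depends on the number of parameters and not on $d$, and a nonsmooth nominal model can double it. Constants depend on $d$, the template, the model and the confidence level.
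\end{abstract}

\section{Introduction}

In this paper, we ask how many simulations of a cyber-physical system (CPS) it takes to find every instance of a signal temporal logic (STL) template that the system satisfies. A typical template says that a car does not reach 100 mph within $\tau$ seconds unless its engine speed exceeds $\pi$. It has few parameters, while the initial and environmental conditions of the car range over a space of large dimension $d$. The parameter values for which the requirement holds under all conditions form its \emph{validity domain} \cite{asarin,hoxha}.

Jin et al.\ \cite{jin} mine one point near the boundary of this domain by alternating parameter synthesis and falsification. Chen, Sabato and Kong \cite{chen} place a Gaussian process (GP) learner inside that loop, in order to save simulations and to soften the curse of dimensionality. Both papers observe that the answer is not unique, since one parameter can be traded against another. Hoxha et al.\ \cite{hoxha} explore this trade-off by stochastic search, and GP methods for falsification are developed further in \cite{silvetti,ghosh}. To our knowledge, the optimal number of simulations has not been determined, even for a disjunction of two predicates.

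The standard analysis of GP learners uses the information gain of the whole input space \cite{srinivas}. For a Mat\'ern kernel of smoothness $\nu$, it leads to about $\eps^{-2-d/\nu}$ noisy samples for accuracy $\eps$ \cite{vakili}. Guarantees for logical specifications \cite{ghosh} and for Pareto fronts \cite{zuluaga,nika,nguyen} are likewise stated in terms of the information gain or the dimension of the input space. Better rates are known for maximizing one scalar GP, when it is Brownian \cite{grill} or sufficiently smooth \cite{defreitas,iwazaki,zheng}. These results do not apply to our problem. The robustness degree is a nested minimum and maximum over time, so it is neither Gaussian nor differentiable. Moreover, a continuum of falsification problems has to be solved at once.

\paragraph{Contributions} We model the system as a known nominal model plus a GP whose covariance is a Mat\'ern-$\nu$ kernel in the input times a kernel in time. We consider all separated templates (Section \ref{sec:stl}) with $q$ parameters. For noise level $\sigma\ge0$, put
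\begin{equation}\label{eq:rate}
\mathcal N(\kappa)=\Lambda^{\kappa/\nu}(1+\sigma^2\Lambda^2),\qquad
\Lambda=\frac{\sqrt{\log(1/\eps)}}{\eps},\qquad p=q-1,\qquad \alpha=\min(\nu,2).
\end{equation}
Learning the whole system on a uniform grid costs $O(\mathcal N(d))$ simulations.

Our \emph{main} result is that, for smooth systems with $\nu>2$ and $q\ge2$, the whole validity domain can be mined with $O(\mathcal N(\min(p,d)))$ simulations (Theorem \ref{thm:smooth}). This holds in continuous time, with time parameters and with any nesting of temporal operators. In the worst case over templates, the bound is optimal up to a constant factor (Theorem \ref{thm:pareto}). \emph{Second}, if the traces are only Lipschitz in time and the nominal model is an arbitrary function of the input, the same algorithm needs $\mathcal N(\min(\alpha p,d))$ simulations up to logarithms, for every $\nu>0$ (Theorem \ref{thm:general}). \emph{Third}, this larger exponent is also optimal, for all $\nu$, $d$ and $q\ge2$ (Theorem \ref{thm:hybrid}). In particular, for $\nu>2$ and $d\ge3q-4$, passing from smooth to Lipschitz nominal models essentially squares the worst-case noise-free cost, although the learner knows the nominal model exactly. Throughout, we count simulations and not computation time.

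Several ingredients are borrowed. The algorithm is a multiscale elimination scheme of a familiar kind \cite{defreitas,zuluaga,nika}. The idea that a generic Pareto set of $q$ smooth objectives has dimension $q-1$ goes back to Smale \cite{smale}. Divided differences are a known way to handle colliding points of a Gaussian field \cite{cuzick,ancona}. Lemma \ref{lem:iso} uses an isolation argument in the spirit of \cite{mvv} and Minty's change of variables \cite{minty}; a closely related count for one smooth GP appears in \cite{zheng}. A quadratic count of Pareto optima, similar to our doubled exponent, occurs in the smoothed analysis of integer programs \cite{beier}.

\paragraph{Organization} Section \ref{sec:prelim} collects facts about STL and GPs. Section \ref{sec:problem} states the mining problem. Section \ref{sec:alg} gives the algorithm and its two upper bounds. Section \ref{sec:cases} proves the lower bounds through two case studies. Section \ref{sec:end} lists what remains open.

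\section{Preliminaries}\label{sec:prelim}

\subsection{Signal Temporal Logic}\label{sec:stl}

A \emph{trace} is an element $y$ of $C([0,T],\R^n)$, with the supremum norm $\|y\|$. We use the bounded-time logic of \cite{chen}, with closed windows and with negations pushed onto the predicates:
\[
\varphi::= y_a\ge\pi \mid y_a\le\pi\mid \varphi\wedge\varphi\mid\varphi\vee\varphi\mid F_{[c,c']}\varphi\mid G_{[c,c']}\varphi .
\]
In a \emph{template}, the thresholds $\pi$ and the endpoints $0\le c\le c'$ are affine functions of a parameter $\theta$ in a compact box $\Theta\subset\R^q$, $q\ge1$. We assume that $T$ is at least the time horizon of every instance.

The \emph{robustness degree} $r(y,\varphi,t)$ \cite{fainekos,donze} of the two predicates is $y_a(t)-\pi$ and $\pi-y_a(t)$, respectively. We call these functions \emph{atoms}. The connectives $\wedge$ and $\vee$ take the minimum and the maximum. The operators $G$ and $F$ take the minimum and the maximum over $[t+c,t+c']$. We write $r_\theta(y)=r(y,\varphi_\theta,0)$. By induction on the formula, $r_\theta(y)$ is $1$-Lipschitz in $y$. If $y$ is $K$-Lipschitz in time, then $r_\theta(y)$ is $O(1+K)$-Lipschitz in $\theta$.

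A template is \emph{separated} if, whenever it contains both $y_a\ge\pi$ and $y_a\le\pi'$ for the same output $a$, we have $\pi(\theta)\ne\pi'(\theta)$ for all $\theta\in\Theta$. This allows one-sided bounds and bands of positive width. \textbf{All templates below are separated.} By compactness, there is $g>0$ such that these opposite thresholds always differ by at least $3g$.

Choose smooth functions $\chi_{\theta,a}:\R\to[-1,1]$ that equal $1$ within $g$ of each threshold in a predicate $y_a\ge\pi$, and $-1$ within $g$ of each threshold in a predicate $y_a\le\pi'$. Their derivatives of each order can be bounded uniformly in $\theta$. Let $\chi_\theta(y)$ be the trace with components $\chi_{\theta,a}(y_a(t))$.

\begin{lemma}\label{lem:descent}
Let $\|e-\frac34\chi_\theta(y_0)\|\le\frac14$ and $s\ge0$, and let $y$ and $y-se$ lie within $g/2$ of $y_0$. If $r_\theta(y)\le v\le g/2$, then $r_\theta(y-se)\le v':=\max(v-s/2,-g/2)$.
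\end{lemma}

\begin{proof}
Consider an atom and a time at which its value on $y$ is at most $v$. Its value on $y_0$ is then at most $g$. If that value lies in $[-g,g]$, subtracting $se$ lowers the atom by at least $s/2$. Otherwise its value on $y-se$ is below $-g/2$. So the implication ``at most $v$ on $y$ implies at most $v'$ on $y-se$'' holds for atoms. It is preserved by minima and maxima over compact sets.
\end{proof}

\subsection{Gaussian Processes}

Let $X=[0,1]^d$, and let $k$ be a Mat\'ern kernel of smoothness $\nu>0$. Its spectral density is comparable to $(1+|\omega|)^{-2\nu-d}$. Hence its reproducing kernel Hilbert space on $\R^d$, with norm $\|\cdot\|_k$, is the Sobolev space $H^{\nu+d/2}$.

Let $W$ be a centered Gaussian random trace with Cameron--Martin space $\mathcal H$. Let $Z$ be the centered, trace-valued Gaussian field on $X$ with
\[
\E\,Z_a(x,t)Z_b(x',t')=k(x,x')\,\E\,W_a(t)W_b(t').
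\]
Every linear combination of values $Z(x)$ is distributed as a scalar multiple of $W$. Kolmogorov's continuity theorem therefore applies in any space $C^m=C^m([0,T],\R^n)$ that carries $W$. It shows that $Z:X\to C^m$ is almost surely of H\"older class $C^\beta$ for $\beta<\alpha$, and of class $C^2$ if $\nu>2$. We also use Gaussian concentration, and the fact that the support of a centered Gaussian measure is the closure of its Cameron--Martin space \cite{bogachev}.

For $0<h\le1$, a \emph{patch} is a cube $Q=h(i+[0,2]^d)$, $i\in\Z^d$, that meets $X$. Its \emph{color} is $i\bmod 4$. Every subset of $X$ of diameter at most $h$ lies in a patch. Fix a smooth $\psi:\R^d\to[0,1]$ that equals $1$ on $[0,2]^d$ and is supported in $(-1,3)^d$, and put $\psi_Q(x)=\psi(x/h-i)$. Bumps of one color have disjoint supports. Moreover,
\begin{equation}\label{eq:bumps}
\Big\|\sum_Q v_Q\psi_Q\Big\|_k\le Ch^{-\nu}|v|_2 .
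\end{equation}
Indeed, bounded overlap gives the bound $Ch^{d/2-s}|v|_2$ in $H^s$ for integers $s\ge0$, and interpolation extends it to $s=\nu+d/2$.

\begin{lemma}\label{lem:split}
Let $e\in\mathcal H$, and let $\phi_1,\dots,\phi_N$ satisfy $\|e\|_{\mathcal H}\|\sum_i v_i\phi_i\|_k\le|v|_2$ for all $v\in\R^N$. On an enlarged probability space, $Z=Z^0+(\sum_i\xi_i\phi_i)e$, where $\xi$ is a standard Gaussian vector independent of $Z^0$.
\end{lemma}

\begin{proof}
The functions $\phi_ie$ lie in the Cameron--Martin space of $Z$, and their Gram matrix $\Gamma$ satisfies $\Gamma\preceq I$. Let $\zeta_i$ be the corresponding Gaussian variables, so that $\E\,\zeta_iZ=\phi_ie$. Add an independent $N(0,I-\Gamma)$ vector to $\zeta$ to obtain $\xi$. Then $Z-\sum_i\xi_i\phi_ie$ is uncorrelated with $\xi$.
\end{proof}

\section{Requirement Mining Problem Formulation}\label{sec:problem}

In this section, we describe the systems, state the problem, and introduce the set of inputs that governs its cost.

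\subsection{Cyber-Physical Systems}

A system maps a condition $x\in X$ to the trace $f(x)=\mu(x)+Z(x)$. The \emph{nominal model} $\mu$ and the law of $Z$ are known. A simulation at $x$ returns $f(x)+\sigma W'$, where $W'$ is a fresh copy of $W$ and $\sigma\ge0$ is known. We consider two classes of systems.
\begin{itemize}
\item[(L)] \emph{Time-Lipschitz systems.} Here $\nu>0$. The map $\mu$ is Borel, and its traces are uniformly bounded and uniformly Lipschitz in time. The law of $W$ is carried by $C^1$ and has full support in $C^0$.
\item[(S)] \emph{Smooth systems.} Here $\nu>2$. With $m=4d+4$, the map $\mu:X\to C^m$ is of class $C^2$, and the law of $W$ is carried by $C^m$ and has full support there.
\end{itemize}
Class (L) contains class (S). It allows jumps in $x$, such as those caused by mode switches. The condition on $W$ in (S) holds if its components are independent GPs with the Gaussian kernel, or with a Mat\'ern kernel of smoothness above $m$.

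\subsection{Problem Statement}

Let $V(\theta)=\inf_{x\in X}r_\theta(f(x))$ be the value of the falsification problem for $\varphi_\theta$.

\begin{problem}\label{prob}
Given $\eps>0$ and $\delta\in(0,1)$, choose simulations adaptively and output a set $\widehat\Theta$ such that, with probability at least $1-\delta$,
\[
\{\theta\in\Theta:V(\theta)\ge\eps\}\subset\widehat\Theta\subset\{\theta\in\Theta:V(\theta)>0\}.
\]
\end{problem}

So every reported requirement is true, and every requirement that is true with margin $\eps$ is reported. The probability is over the system, the noise and the algorithm. Solving the problem \emph{with $N$ simulations} means that no run uses more than $N$.

All bounds are for sufficiently small $\eps$. Constants $c,C>0$ may depend on $d$, $\delta$, the template, $\mu$ and the law of $Z$, but not on $\eps$ or $\sigma$. Probability spaces are complete, so infima of Borel functions are measurable.

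\subsection{Requirement Mining as Covering}

A condition matters only if it nearly violates a requirement that is nearly valid. Define the \emph{critical set}
\[
\mathcal C_\eta=\{x\in X:\ r_\theta(f(x))\le\eta\text{ and }V(\theta)\ge-\eta\text{ for some }\theta\in\Theta\}.
\]
Let $\cov(Y,h)$ be the least number of cubes of side $h$ that cover $Y$. We will bound the number of simulations through the covering numbers of $\mathcal C_\eta$.

\section{Active Learning Algorithm}\label{sec:alg}

In this section, we present the algorithm and analyze it, first for class (L) and then for class (S).

\subsection{Multiscale Elimination Algorithm}

Fix $R=\lfloor\nu\rfloor+1$ distinct nodes in $[0,1]$. They give a tensor grid of $R^d$ nodes in each closed dyadic cube $Q$. To \emph{simulate} a cube $Q$ of side $2^{-j}$, run each node $\max(1,\lceil\sigma^24^{j\nu}\rceil)$ times, subtract $\mu$, and average. Then interpolate by a tensor polynomial and add $\mu$ back. Call the result $\hat f_Q$. Put $\rho_j=C_0\sqrt{j+1}\,2^{-j\nu}$.

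\medskip
\noindent\textbf{Algorithm 1.} Start with $\Theta_{-1}=\Theta$ and $\mathcal Q_0=\{X\}$. For $j=0,1,\dots$:
\begin{enumerate}
\item Simulate every cube in $\mathcal Q_j$.
\item (Synthesis.) Let $\Theta_j$ consist of those $\theta\in\Theta_{j-1}$ with $r_\theta(\hat f_Q(x))\ge\eps-\rho_j$ for all $x\in Q\in\mathcal Q_j$.
\item If $2\rho_j<\eps$, return $\Theta_j$.
\item (Falsification.) Keep $Q\in\mathcal Q_j$ if $r_\theta(\hat f_Q(x))\le\eps+\rho_j$ for some $x\in Q$ and $\theta\in\Theta_j$. Let $\mathcal Q_{j+1}$ consist of the dyadic children of the kept cubes.
\end{enumerate}

For the analysis, we draw the noise of every cube in advance, so that $\hat f_Q$ is defined for all $Q$.

\begin{lemma}\label{lem:conf}
If $C_0$ is large enough, then with probability at least $1-\delta/3$ we have $\|\hat f_Q(x)-f(x)\|\le\rho_j$ for all $j$, all dyadic cubes $Q$ of side $2^{-j}$, and all $x\in Q$.
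\end{lemma}

\begin{proof}
Rescale $Q$ to the unit cube and multiply the interpolation error of $Z$ by $2^{j\nu}$. The rescaled spectral density is at most $C|\omega|^{-2\nu-d}$. Let $b=\min(\nu,1)/2$. Interpolation reproduces polynomials of degree below $R$. Hence the interpolation error of $e^{i\omega\cdot x}$ has increments at most $C\min(|\omega|^R,|\omega|^b)|x-x'|^b$. Since $b<\nu<R$, each increment of the rescaled error is distributed as $W$ times a scalar of size at most $C|x-x'|^b$.

The error vanishes at the nodes, so Kolmogorov's theorem bounds its expected supremum uniformly in $Q$. The rescaled noise also has bounded expected supremum. By Gaussian concentration, a given cube violates the claim with probability at most $C\exp(-cC_0^2(j+1))$. Sum over the $2^{jd}$ cubes and over $j$.
\end{proof}

\begin{lemma}\label{lem:cost}
On the event of Lemma \ref{lem:conf}, the output of Algorithm 1 satisfies the inclusions of Problem \ref{prob}. The last level $J$ satisfies $2^{J\nu}\le C\Lambda$, and the number of simulations is at most
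\begin{equation}\label{eq:cost}
C\sum_{j\le J}\big(1+\cov(\mathcal C_{4\rho_j},2^{-j})\big)\big(1+\sigma^24^{j\nu}\big).
\end{equation}
\end{lemma}

\begin{proof}
A parameter with $V(\theta)\ge\eps$ is never removed. Let $\theta\in\Theta_j$. Then $r_\theta(f(x))\ge\eps-2\rho_j$ on the cubes of $\mathcal Q_j$, and $r_\theta(f(x))>\eps$ on all cubes dropped earlier. So $V(\theta)\ge\eps-2\rho_j$, which is positive for $j=J$.

For $j<J$ we have $\eps\le2\rho_j$, which gives the bound on $J$. It also shows that a kept cube contains a point with $r_\theta(f(x))\le4\rho_j$ for some $\theta\in\Theta_j$. Hence every kept cube meets $\mathcal C_{4\rho_j}$.
\end{proof}

\subsection{Simulation Bound for Time-Lipschitz Systems}

We first show that a small part of the prior isolates the near-minimizers of an arbitrary function. An \emph{$\eta$-minimizer} is a point whose value is within $\eta$ of the infimum.

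\begin{lemma}\label{lem:iso}
Fix $e\in\mathcal H$. For small $\eta$ and $L=\log(1/\eta)$, we can write $f=f^0+ue$, where $u$ is a scalar field independent of $f^0$ with $\Pr(\sup|u|>g/10)\le e^{-cL^2}$ and the following property. For any Borel $\tau:X\to\R\cup\{\infty\}$, let $Y=\{\tau+u\le\eta\}$ if $\tau+u\ge0$ on $X$, and $Y=\emptyset$ otherwise. Then $\E\cov(Y,\eta^{1/\alpha})\le\eta L^C$, with $C$ independent of $\tau$.
\end{lemma}

\begin{proof}
We take $u=\xi_0/L+u_1$, with $u_1$ chosen below. Lemma \ref{lem:split} and \eqref{eq:bumps} provide the decomposition, and Gaussian tails give the bound on $\sup|u|$. Given $u_1$, the set $Y$ is empty unless $\xi_0$ lies in an interval of length $L\eta$. Also, $Y$ is contained in the set $Y_1$ of $\eta$-minimizers of $\tau+u_1$. We may assume that $\inf\tau$ is finite, and it suffices to show $\E\cov(Y_1,\eta^{1/\alpha})\le L^C$.

\emph{Case $\nu\ge2$.} Let $u_1(x)=v\cdot x$ with $v\sim N(0,L^{-2}I)$, and let $h=\sqrt\eta$. Suppose that $x$ is an $\eta$-minimizer for the slope $v$, and $x'$ for the slope $v'$. Adding the two defining inequalities gives $(v-v')\cdot(x-x')\le2\eta$. Therefore
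\[
|x-x'|^2+|v-v'|^2\le|(x-v)-(x'-v')|^2+4\eta .
\]
Group the pairs $(x,v)$ with $|v|\le1$ according to the cube of side $h$ that contains $x-v$. There are $O(h^{-d})$ groups, each of diameter $O(h)$. The random slope occurs in a given group with probability $O((Lh)^d)$. So the expected covering number is $O(L^d)+O(h^{-d})\Pr(|v|>1)=O(L^d)$.

\emph{Case $\nu<2$.} Use patches at scale $h=(\eta L)^{1/\nu}$, and let $u_1=a\sum_Q\xi_Q\psi_Q$ with $a=ch^\nu$. Fix a color and condition on the coefficients of the other colors. For $Q$ of this color, $m_Q=\inf_{Q\cap X}(\tau+u_1)$ is a constant plus $a\xi_Q$. If $Q$ meets $Y_1$, then lowering $\xi_Q$ by $2\eta/a=O(1/L)$ makes $m_Q$ the strict minimum of its color. On $\{|\xi_Q|\le L\}$ this shift changes the Gaussian density by a bounded factor. Hence
\[
\Pr(Q\cap Y_1\ne\emptyset)\le C\Pr(m_Q\text{ is the strict minimum})+2e^{-L^2/2}.
\]
Summing over patches and colors, $Y_1$ meets $O(1)$ patches in expectation. Each is covered by $O(L^{d/\nu})$ cubes of side $\eta^{1/\nu}$.
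\end{proof}

\begin{lemma}\label{lem:general}
Assume (L). Let $\mathcal K$ be the set of traces whose norm and Lipschitz constant are at most $K$, and let $\Omega_K$ be the event $f(X)\subset\mathcal K$. For fixed $K$ and small $\eta$,
\[
\E\big[\cov(\mathcal C_\eta,\eta^{1/\alpha});\Omega_K\big]\le\eta^{-p}\log^C(1/\eta).
\]
\end{lemma}

\begin{proof}
Take an $\eta$-net of $\Theta$, of size $O(\eta^{-q})$, and a finite $g/10$-net of the compact set $\mathcal K$. Put $\eta'=C\eta$. On $\Omega_K$, for every $x\in\mathcal C_\eta$ there are net points $\theta$ and $y_0$ with
\begin{equation}\label{eq:net}
r_\theta(f(x))\le\eta',\qquad V(\theta)\ge-\eta',\qquad\|f(x)-y_0\|\le g/10 .
\end{equation}
Fix $\theta$ and $y_0$. The traces $\chi_\theta(y_0)$ range over a relatively compact set, and $\mathcal H$ is dense in $C^0$. So we can choose $e$ as in Lemma \ref{lem:descent} from a finite subset of $\mathcal H$ that does not depend on $\eta$. Note that $\|e\|\le1$.

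Write $f=f^0+ue$ as in Lemma \ref{lem:iso}, with $5\eta'$ in place of $\eta$. If $\|f^0(x)-y_0\|\le g/5$, define
\[
\tau(x)=\inf\{s\in[-g/5,g/5]:\ r_\theta(f^0(x)-se)<-\eta'\},
\]
with $\inf\emptyset=\infty$. Otherwise let $\tau(x)=\infty$. This function depends only on $f^0$. By Lemma \ref{lem:descent}, the set in braces is closed upwards in $[-g/5,g/5]$.

Suppose that $\sup|u|\le g/10$ and that $x$ satisfies \eqref{eq:net}. Since $V(\theta)\ge-\eta'$, the value $s=-u(x')$ is not in the set in braces for any $x'$. Thus $\tau+u\ge0$ on $X$. By Lemma \ref{lem:descent}, the value $s=-u(x)+5\eta'$ is in the set for $x$. Thus $\tau(x)+u(x)\le5\eta'$.

Lemma \ref{lem:iso}, applied given $f^0$, bounds the expected covering number of these $x$ by $\eta\log^C(1/\eta)$. The event $\sup|u|>g/10$ contributes less than any power of $\eta$. Now sum over the two nets.
\end{proof}

\begin{theorem}\label{thm:general}
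For every separated template with $q=p+1$ parameters and every system of class (L), Algorithm 1 solves Problem \ref{prob} with $\mathcal N(\min(\alpha p,d))\log^C(1/\eps)$ simulations.
\end{theorem}

\begin{proof}
Choose $K$ with $\Pr(\Omega_K)\ge1-\delta/3$. Apply Lemma \ref{lem:general} with $\eta=4C_0\sqrt{j+1}\,2^{-j\alpha}\ge4\rho_j$. Together with the trivial bound $2^{jd}$, this gives
\[
\E\big[\cov(\mathcal C_{4\rho_j},2^{-j});\Omega_K\big]\le C(j+1)^C\,2^{j\min(\alpha p,d)}.
\]
Insert this into \eqref{eq:cost}. By Markov's inequality, the probability that $\Omega_K$ holds and \eqref{eq:cost} exceeds the stated budget is at most $\delta/3$. We stop the algorithm if it exhausts the budget. Lemmas \ref{lem:conf} and \ref{lem:cost} complete the proof.
\end{proof}

\subsection{Simulation Bound for Smooth Systems}

To halve the exponent, we need an optimality condition for the robustness degree. Let $\partial$ denote the Clarke gradient of a locally Lipschitz function. We use three facts \cite[Chapter 2]{clarke}. It is the convex hull of the limits of nearby gradients. It contains the gradient of any differentiable function that touches the given function from above or below; differentiability at the touching point is enough. Finally, a partial Clarke gradient is contained in the projection of the full one.

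We regard an atom as a function $A(x,t)=\varsigma\,(f_a(x,t)-\pi(\theta))$, with sign $\varsigma=\pm1$.

\begin{lemma}\label{lem:kkt}
Assume (S). There is a finite set $\mathcal D^*$ of affine functions of $\theta$ with the following property. Let $x$ lie in the relative interior of a face of $X$ of positive dimension, and take all $x$-derivatives along that face. Let $|r_\theta(f(x))|\le g$ and $\zeta\in\partial_x\,r_\theta(f(x))$. Then there are
\begin{itemize}
\item atoms $A_1,\dots,A_\ell$, where $\ell\le2d+2$, with outputs $a_i$, and times $t_i\in[0,T]$, such that the pairs $(a_i,t_i)$ are distinct;
\item weights $\lambda_i>0$ with sum $1$;
\item a partition $B_0,\dots,B_b$ of $\{1,\dots,\ell\}$, in which only $B_0$ may be empty, and numbers $s_0=0,s_1,\dots,s_b$,
\end{itemize}
such that $t_i=s_l+c_i(\theta)$ with $c_i\in\mathcal D^*$ for $i\in B_l$, and
\begin{equation}\label{eq:kkt}
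A_i(x,t_i)=r_\theta(f(x)),\qquad
\sum_{i}\lambda_i\nabla_xA_i(x,t_i)=\zeta,\qquad
\sum_{i\in B_l}\lambda_i\partial_tA_i(x,t_i)=0\quad(l\ge1).
\end{equation}
\end{lemma}

\begin{proof}
Fix $\theta$ and extend $f$ to a $C^1$ function defined for all real times. For a subformula $\phi$, write $r_\phi(x,t)=r(f(x),\phi,t)$. Let $\mathcal D_\phi$ be the set of sums obtained by following a path from the root of $\phi$ to a predicate and choosing one endpoint of each window on the way. Let $\mathcal D$ consist of the elements of all the sets $\mathcal D_\phi$ and their differences.

Define $\mathcal G_\phi(x,t)$ as the convex hull of two kinds of gradients in $(x,t)$.
\begin{itemize}
\item An \emph{anchored} vector is $\nabla A(x,t+c)$, where $c\in\mathcal D_\phi$ and $A(x,t+c)=r_\phi(x,t)$.
\item A \emph{floating} vector is $\lambda\nabla A(x,s)+(1-\lambda)\nabla A'(x,s')$ with time component zero. Here $\lambda\in[0,1]$, $s,s'\in[t,t+\max\mathcal D_\phi]$, $s-s'\in\mathcal D$, and $A(x,s)=A'(x,s')=r_\phi(x,t)$.
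\end{itemize}
We claim that $\partial r_\phi\subset\mathcal G_\phi$. The map $\mathcal G_\phi$ has convex values and a closed graph. So it suffices to show $\nabla r_\phi\in\mathcal G_\phi$ at points of differentiability. We use induction on $\phi$, the case of predicates being clear.

For $\wedge$ and $\vee$, the function $r_\phi$ touches the robustness of a child $\phi'$ that attains the extremum. Hence $\nabla r_\phi\in\partial r_{\phi'}\subset\mathcal G_{\phi'}\subset\mathcal G_\phi$.

Let $\phi=G_{[c,c']}\phi'$; the case of $F$ is symmetric. Let the minimum be attained at $t+u$. Then $r_\phi$ touches $r_{\phi'}(\cdot,\cdot+u)$ from below at $(x,t)$, so $\nabla r_\phi(x,t)\in\mathcal G_{\phi'}(x,t+u)$. Floating vectors for $\phi'$ at $(x,t+u)$ are floating for $\phi$ at $(x,t)$. If $u\in\{c,c'\}$, anchored vectors also remain anchored.

If $c<u<c'$, then $r_\phi(x,t')\le r_{\phi'}(x,t+u)=r_\phi(x,t)$ for $t'$ near $t$, so $\partial_tr_\phi(x,t)=0$. The anchored part of the convex combination therefore has time component zero. Its normalized weights lie in a simplex and satisfy one linear equation. The extreme points of this polytope have at most two nonzero weights. So the anchored part is a combination of floating vectors for $\phi$. This proves the claim.

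It follows that $\zeta$ is the $x$-component of an element of $\mathcal G_\varphi(x,0)$. By Carath\'eodory's theorem, $d+1$ anchored or floating vectors suffice to represent $\zeta$. They involve at most $2d+2$ atom--time pairs of positive weight. Two pairs with the same output and time have the same sign, since otherwise their thresholds would differ by $2|r_\theta(f(x))|<3g$. They thus have the same gradient, and we merge them.

Join two pairs if they occur in a common floating vector. Let $B_0$ be the union of the connected components that contain a pair from an anchored vector, and let $B_1,\dots,B_b$ be the other components. Each of the latter carries a sum of floating vectors, which gives the last equations in \eqref{eq:kkt}. Take $\mathcal D^*$ to be the set of sums of at most $2d+2$ elements of $\mathcal D$.
\end{proof}

On a face of dimension $d'$, the conditions \eqref{eq:kkt} with right-hand sides zero are $\ell+d'+b$ equations. The unknowns $(x,\theta,s,\lambda)$ number $d'+q+b+\ell-1$. The difference is $q-1$, whatever the formula. However, the Gaussian variables in these equations degenerate when two times $t_i$ approach each other. The next proof removes this degeneracy by passing to divided differences.

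\begin{lemma}\label{lem:smooth}
Assume (S). Let $\Omega_K$ be the event that $f:X\to C^m$ has $C^2$ norm at most $K$. For fixed $K$ and small $h$,
\[
\E\big[\cov(\mathcal C_{h^2},h);\Omega_K\big]\le Ch^{-p}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a nearby stationary point.} Let $\bar x\in\mathcal C_{h^2}$, with parameter $\theta$. Let $x$ minimize $r_\theta(f(\cdot))+|\cdot-\bar x|^2$ over $X$, and put $v=r_\theta(f(x))$. Then $|x-\bar x|\le\sqrt2h$ and $|v|\le h^2$. The vertices of $X$ account for $O(1)$ cubes. So assume that $x$ is in the relative interior of a face of dimension $d'\ge1$, with coordinates $x_1,\dots,x_{d'}$. The component $\zeta$ of $2(\bar x-x)$ along the face lies in the Clarke gradient, and Lemma \ref{lem:kkt} applies. There are finitely many choices of the face, the atoms, the partition and the functions $c_i$. Fix one, and write $\varsigma_i$ and $\pi_i$ for the sign and threshold of $A_i$.

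\emph{Step 2: a nondegenerate Gaussian vector.} For $\mathbf t\in[0,T]^\ell$ and $y\in C^m$, let $D_{\mathbf t}y\in\R^{2\ell n}$ list the Newton divided differences of $y$ at the nodes $t_1,t_1,\dots,t_\ell,t_\ell$. They are the coefficients, in the Newton basis, of the Hermite interpolant of $y$ of degree below $2\ell$. This polynomial agrees with $y$ to first order at each $t_i$. Put
\[
\mathbf J(x,\mathbf t)=\big(D_{\mathbf t}f(x),\,D_{\mathbf t}\partial_{x_1}f(x),\dots,D_{\mathbf t}\partial_{x_{d'}}f(x)\big)\in\R^N,\qquad N=2\ell n(d'+1).
\]
By the Hermite--Genocchi formula, a divided difference of order $i$ is an integral of the $i$-th derivative over convex combinations of the nodes. Since $2\ell\le m$, the map $\mathbf J$ is $C$-Lipschitz on $\Omega_K$.

The covariance of $\mathbf J(x,\mathbf t)$ is a tensor product. One factor is the covariance of the value and gradient of a scalar Mat\'ern field, which is a fixed positive definite matrix. The other is the covariance of $D_{\mathbf t}W$. This is positive definite for every $\mathbf t$, because $D_{\mathbf t}$ is onto and $W$ has full support, and it is continuous in $\mathbf t$. By compactness, the density of $\mathbf J(x,\mathbf t)$ is bounded uniformly in $(x,\mathbf t)$.

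\emph{Step 3: a semialgebraic set.} A point $(\mathbf t,\mathbf j)\in[0,T]^\ell\times\R^N$ defines $\R^n$-valued polynomials $y^0,\dots,y^{d'}$ with Newton coefficients $\mathbf j$. Let $\mathcal A$ be the set of such points for which the pairs $(a_i,t_i)$ are distinct and there exist $\theta\in\Theta$, $s\in\R^b$ and $\lambda$ in the open simplex with $t_i=s_l+c_i(\theta)$ for $i\in B_l$, and
\[
y^0_{a_i}(t_i)=\pi_i(\theta)\quad(i\le\ell),\qquad
\sum_i\lambda_i\varsigma_i\,y^{j}_{a_i}(t_i)=0\quad(1\le j\le d'),\qquad
\sum_{i\in B_l}\lambda_i\varsigma_i\,\dot y^0_{a_i}(t_i)=0\quad(l\ge1).
\]
For fixed $(\theta,s,\lambda)$, these are $\ell+d'+b$ linear equations in $\mathbf j$. They are independent: values and first derivatives at distinct pairs $(a_i,t_i)$ can be prescribed freely, the blocks are disjoint, and the weights are nonzero. So $\mathcal A$ is semialgebraic and
\[
\dim\mathcal A\le(q+b+\ell-1)+N-(\ell+d'+b)=N-d'+p .
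\]
A bounded semialgebraic set of dimension at most $\Delta$ has an $h$-net of size $O(h^{-\Delta})$ \cite[Chapter 5]{yomdin}.

\emph{Step 4: counting.} Return to the point $x$ of Step 1 and its times $\mathbf t$. Let $e=\chi_\theta(f(x))$. On $\Omega_K$ its $C^m$ norm is bounded. Since $|v|<g$, we have $e_{a_i}(t_i)=\varsigma_i$ and $\dot e_{a_i}(t_i)=0$. By \eqref{eq:kkt}, the Hermite interpolants of the traces
\[
f(x)-ve,\qquad\partial_{x_j}f(x)-\zeta_je\quad(1\le j\le d')
\]
satisfy the equations of Step 3 exactly. Hence $(\mathbf t,\mathbf J(x,\mathbf t))$ is within $Ch$ of a fixed bounded part of $\mathcal A$.

Take an $h$-net of that part and an $h$-net of the face. Then $\bar x$ is within $Ch$ of a net point $x_0$ such that $|\mathbf J(x_0,\mathbf t_0)-\mathbf j_0|\le Ch$ for some net point $(\mathbf t_0,\mathbf j_0)$. By Steps 2 and 3, the expected number of such $x_0$ is at most
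\[
C\,h^{-d'}\cdot h^{-(N-d'+p)}\cdot h^N=Ch^{-p}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:smooth}
For every separated template with $q=p+1\ge2$ parameters and every system of class (S), Algorithm 1 solves Problem \ref{prob} with $C\mathcal N(\min(p,d))$ simulations. For $q=1$, it does so with $C(\log(1/\eps)+\sigma^2\Lambda^2)$ simulations.
\end{theorem}

\begin{proof}
Choose $K$ with $\Pr(\Omega_K)\ge1-\delta/3$. Since $\nu>2$, we have $4\rho_j\le4^{-j}$ for all large $j$. Lemma \ref{lem:smooth} and the trivial bound give $\E[\cov(\mathcal C_{4\rho_j},2^{-j});\Omega_K]\le C2^{j\min(p,d)}$ for all $j$. Sum \eqref{eq:cost} and conclude as in Theorem \ref{thm:general}.
\end{proof}

\begin{remark}
The critical set of a conjunction is contained in the union of the critical sets of its conjuncts. So $q$ may be replaced by the largest number of parameters in one conjunct. Consider the transmission templates of \cite{jin,chen} on a noise-free system of class (S). The template $G(\mathit{speed}\le\pi_1)\wedge G(\mathit{RPM}\le\pi_2)$ costs $O(\log(1/\eps))$ simulations. The template $G_{[0,\tau]}(\mathit{speed}\le100)\vee F(\mathit{RPM}\ge\pi)$ costs $O(\Lambda^{1/\nu})$. Both bounds hold in every fixed dimension. The third template there concerns the discrete gear, which lies outside our model.
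\end{remark}

\section{Case Studies}\label{sec:cases}

In this section, we use two templates to show that neither upper bound can be improved in general. Throughout, $q\ge2$, and $W$ has $n=q$ independent Mat\'ern components of smoothness above $4d+4$. The constant trace $\one=(1,\dots,1)$ then belongs to $\mathcal H$.

In both templates, every predicate has the form $y_a\ge\pi$ with $\pi$ a threshold parameter. Let $\theta\oplus s$ be the result of adding $s$ to all threshold parameters. Then $r_{\theta\oplus s}(y)=r_\theta(y-s\one)=r_\theta(y)-s$.

\begin{lemma}\label{lem:lower}
Let $\kappa>0$, and write $\gamma=h^\nu\log(1/h)$. Suppose that there are $c,h_0>0$ and an event $\Omega$ with $\Pr(\Omega)>\delta$ on which the following holds. For every $h<h_0$, there are at least $ch^{-\kappa}$ parameters $\theta$ such that
\begin{enumerate}
\item $V(\theta)=0$, and $\theta\oplus s\in\Theta$ for $|s|\le1$;
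\item the sets $X_\theta=\{x:r_\theta(f(x))\le\gamma\}$ have diameter at most $h$ and mutual distances at least $ch$.
\end{enumerate}
Then every algorithm that solves Problem \ref{prob} needs at least $c'\mathcal N(\kappa)$ simulations.
\end{lemma}

\begin{proof}
Let $a=c_1h^\nu$ with $c_1$ small. Choose $h$ so that $a\sqrt{\log(1/h)}=C_1\eps$, where $C_1$ is large. Then $h^{-\nu}$ and $1/a$ are of order $\Lambda$. Each $X_\theta$ is nonempty and lies in a patch, and a patch contains $O(1)$ of them. So on $\Omega$, some color has at least $c_2h^{-\kappa}$ patches that contain a set $X_\theta$ with $\theta$ as in condition 1. Fix a color, and let $\Omega'$ be the event that it has this property.

By Lemma \ref{lem:split}, $f=f^0+u\one$, where $u=a\sum_Q\xi_Q\psi_Q$ and the sum is over this color. With probability tending to $1$, we have $\sup|u|\le\gamma/4$. Let $V^0$ be the value function of $f^0$. Call $Q$ \emph{exposed} if there is $\theta$ such that $\theta\oplus s\in\Theta$ for $|s|\le1$, $|V^0(\theta)|\le\gamma/4$, and $r_\theta(f^0(x))>3\gamma/4$ outside $Q$. This depends only on $f^0$.

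Condition on $f^0$ and fix such a parameter $\theta_Q$ for each exposed $Q$. If $\Omega'$ holds and $\sup|u|\le\gamma/4$, there are at least $c_2h^{-\kappa}$ exposed patches, and each satisfies
\[
V(\theta_Q)=V^0(\theta_Q)+a\xi_Q .
\]
If the algorithm also succeeds, the supremum of the rational $s\in[-1,1]$ with $\theta_Q\oplus s\in\widehat\Theta$ is within $\eps$ of $V(\theta_Q)$. So $f^0$ and the output determine $a\xi_Q$ to within $\eps$ for every exposed $Q$.

Each simulation involves at most one coefficient. Given $f^0$ and the whole run, the $\xi_Q$ are therefore independent Gaussian variables. A simulation in the support of $\psi_Q$ increases the inverse variance of $\xi_Q$ by at most $a^2\|\one\|_{\mathcal H}^2/\sigma^2$. Hence it takes at least $c(1+\sigma^2/a^2)$ simulations there to bring the variance below $1/2$; this is also true for $\sigma=0$.

With a budget of $c'\mathcal N(\kappa)$ and $c'$ small, at least $c_2h^{-\kappa}/2$ exposed coefficients retain variance at least $1/2$. Each of them is estimated with error above $\eps/a$ with probability at least
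\[
\Pr\big(|N(0,\tfrac12)|>\sqrt{\log(1/h)}/C_1\big)\ge h^{\kappa/2},
\]
provided $C_1$ is large. All of them are estimated correctly with probability at most $(1-h^{\kappa/2})^{c_2h^{-\kappa}/2}$, which tends to $0$. So $\Pr(\Omega'\text{ and success})\to0$. Summing over the colors, the success probability is at most $1-\Pr(\Omega)+o(1)<1-\delta$.
\end{proof}

In both case studies, the nominal model is $K\mu_0$ for a fixed $\mu_0$, and we fix an exponent $\beta<\alpha$. For any $\iota>0$, we can choose $K\ge1$ so that $Z/K$ has $C^\beta$ norm at most $\iota$, as a function of $(x,t)$, with probability above $\delta$. This is the event $\Omega$. We divide all outputs and thresholds by $K$, and so assume that $f=\mu_0+Z$ with $\|Z\|_{C^\beta}\le\iota$. Keeping the same $\gamma$ after this division only enlarges the sets $X_\theta$. The threshold ranges are taken large enough for condition 1.

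\subsection{Mining a Pareto Front}

Consider the template
\[
\varphi_{\rm par}=(y_1\ge\pi_1)\vee\dots\vee(y_q\ge\pi_q).
\]
A parameter is invalid exactly when it is strictly dominated by some $f(x,0)$. So Problem \ref{prob} asks for the Pareto front of $q$ objectives to additive accuracy $\eps$. Let $\Pi_q$ be the hyperplane of vectors in $\R^q$ with sum zero. Every $w\in\Pi_q$ satisfies $\max_iw_i\ge|w|_\infty/q$.

\begin{lemma}\label{lem:pareto}
Let $0<\beta\le1$ and $\beta<\nu$. Let $P\subset X$ be a closed set that contains $ch^{-\kappa}$ points at mutual distance at least $3h$, for all small $h$ and some $\kappa>0$. Let $w:X\to\Pi_q$ be $\beta$-H\"older, with $|w(x)-w(x')|\ge c|x-x'|^\beta$ on $P$. Define the time-independent model
\[
\mu_0(x)=w(x)+K'\dist_{\ell^1}(x,P)^\beta\,\one .
\]
For large $K'$ and $K$, mining $\varphi_{\rm par}$ with nominal model $K\mu_0$ needs $c'\mathcal N(\kappa)$ simulations.
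\end{lemma}

\begin{proof}
Let $x\in P$ and $x'\in X$. Comparing $x'$ with a nearest point of $P$ gives $|w(x')-w(x)|\ge c|x'-x|^\beta-C\dist(x',P)^\beta$. So for large $K'$ and small $\iota$,
\begin{equation}\label{eq:growth}
\max_i\big(f_i(x',0)-f_i(x,0)\big)\ge c|x'-x|^\beta .
\end{equation}
Thus $\theta=f(x,0)$ has $V(\theta)=0$, and $X_\theta$ lies within $C\gamma^{1/\beta}=o(h)$ of $x$. Apply Lemma \ref{lem:lower}.
\end{proof}

\begin{theorem}\label{thm:pareto}
Let $\nu>1$ and $q=p+1\ge2$. For every $\delta<1$, there is an affine nominal model for which mining $\varphi_{\rm par}$ over a suitable box needs $c\,\mathcal N(\min(p,d))$ simulations. For sufficiently small $\delta$, the same holds with $\mu=0$. In particular, the bound of Theorem \ref{thm:smooth} for $q\ge2$ is attained up to a constant factor.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:pareto} with $\beta=1$. Let $P$ be a face of $X$ of dimension $\min(p,d)$, and let $w$ be a linear map that is injective on $P$. Then $\mu_0$ is affine on $X$. If the nominal model is zero, then $Z(\cdot,0)$ is within $\iota$ of $\mu_0$ in $C^1$ with positive probability, since $\mu_0$ lies in its Cameron--Martin space. On this event, \eqref{eq:growth} holds as before.
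\end{proof}

\begin{remark}
Counterexamples alone cannot achieve this rate. In the setting of Theorem \ref{thm:pareto}, let $x\in P$. On $\Omega$, the parameter $f(x,0)\oplus\eps$ has value $-\eps$. By \eqref{eq:growth}, it is violated only by conditions within $C\eps$ of $x$. So a method that refutes every parameter with $V\le-\eps$ by exhibiting a violating trace needs $c\,\eps^{-\min(p,d)}$ traces, even with a perfect falsifier. For $\nu>2$ and $\sigma=0$, Algorithm 1 divides this exponent by $\nu$.
\end{remark}

\subsection{Mining Deadlines on a Nonsmooth Model}

Consider now a template with one threshold and $p$ deadlines $\tau_i\in[0,1]$:
\[
\varphi_{\rm time}=G_{[0,\tau_1]}(y_1\ge\pi)\vee\dots\vee G_{[0,\tau_p]}(y_p\ge\pi).
\]
We build a model in which successive digits of the deadlines steer the worst input at successively finer scales.

\begin{theorem}\label{thm:hybrid}
Let $\nu>0$, $d\ge1$, $q=p+1\ge2$, $\delta<1$ and $0<\kappa<\min(\alpha p,d)$. There are a separated template with $q$ parameters and a system of class (L), neither depending on $\eps$, for which Problem \ref{prob} needs $c\,\mathcal N(\kappa)$ simulations. If $\nu>1$, and either $q=2$ or $d\ge3q-4$, the nominal model can be taken Lipschitz in $(x,t)$.
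\end{theorem}

\begin{proof}
Suppose first that $\nu\le1$. Take $\beta<\nu$ close to $\nu$, and $M$ large. Build two self-similar Cantor sets, each with $\lfloor cM^{\min(\beta p,d)}\rfloor$ disjoint pieces: $P\subset X$ with ratio $1/M$, and $P'\subset\Pi_q$ with ratio $M^{-\beta}$. The natural bijection $w:P\to P'$ has $|w(x)-w(x')|$ comparable to $|x-x'|^\beta$. It extends to a $\beta$-H\"older map from $X$ to $\Pi_q$. The dimension of $P$ exceeds $\kappa$ for suitable $\beta$ and $M$, so Lemma \ref{lem:pareto} applies.

Now let $\nu>1$. We use $\varphi_{\rm time}$. We first treat inputs $x=(z,s)\in[0,1]^D\times[0,1]^{p-1}$ and prove the bound for $\kappa<\min(\alpha p,D)$ with a Lipschitz model.

\emph{Step 1: the model.} Fix $\beta\in(1,\alpha)$ with $\kappa<\min(\beta p,D)$. For a large integer $M$, put
\[
H_j=M^{-j},\qquad N=\lfloor M^{\beta p}/2\rfloor,\qquad B=\lfloor\min(M/5,(N/2)^{1/D})\rfloor .
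\]
For large $M$ we have $N\ge M^p$ and $\lfloor B/5\rfloor^D\ge M^\kappa$. Let $o:\R\to\R^D$ be Lipschitz and $1$-periodic, and constant on each interval $[2l/N,(2l+1)/N]$, $0\le l<B^D$. Let these constant values enumerate $B^{-1}\Z^D\cap[0,1)^D$.

Level $j=lp+i$, with $l\ge0$ and $1\le i\le p$, belongs to output $i=i(j)$. It contributes
\[
b_j(z,t)=H_j^\beta\,\dist\big(z/H_j-o(N^lt),\,\Z^D\big)^2 .
\]
This is a periodic array of quadratic bowls. By choosing digit $l+1$ of $t$ in base $N$, we can put the center of a bowl at any point of $(H_j/B)\Z^D$. Level $0$ belongs to output $1$ and contributes $b_0=|z-w_0|^2$, where $w_0$ is the center of $[0,1]^D$. Put
\[
U_i(z,t)=\sum_{j:\,i(j)=i}b_j(z,t)-K_1t .
\]
The sum is Lipschitz in $z$ because $\beta>1$, and in $t$ because $N\le M^{\beta p}/2$. Choose $K_1$ larger than its Lipschitz constant plus one.

Identify $[0,1]^{p-1}$ affinely with a large neighborhood of $0$ in $\Pi_p$. Define $\mu_{0,i}(z,s,t)=s_i+U_i(z,t)$ for $i\le p$, and $\mu_{0,q}=0$. The constant $\iota$ is chosen last. On $\Omega$, the first $p$ outputs decrease in time, so
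\[
r_\theta(f(z,s))+\pi=\max_{i\le p}\big(s_i+U_i(z,\tau_i)+Z_i(z,s,\tau_i)\big).
\]

\emph{Step 2: eliminating $s$.} Regard $U=(U_i(z,\tau_i))_i$ as a free variable in a bounded box. By the contraction principle and the implicit function theorem, there is a unique $s^*(z,\tau,U)$ that makes the $p$ entries of the maximum equal, and it has bounded $C^\beta$ norm. At any other $s$, the maximum is larger by at least $c|s-s^*|$, because $s-s^*\in\Pi_p$ and $\iota$ is small. So the minimum over $s$ is
\[
\mathcal R(z,\tau)=\frac1p\sum_iU_i+\mathcal E(z,\tau,U),\qquad
\mathcal E=\frac1p\sum_iZ_i(z,s^*,\tau_i),\qquad\|\mathcal E\|_{C^\beta}\le C\iota .
\]

\emph{Step 3: steering the minimizer.} Fix $J$, let $\iota'=M^{-5}$, and suppose that $\gamma\le\iota'H_J^\beta$. We construct a tree of depth $J$. A node at depth $j$ consists of a box $T_j$ of deadlines, obtained by fixing the digits for levels $1,\dots,j$, and a point $w_j$. Write $Y_j=w_j+[-H_j/2,H_j/2]^D$. We maintain two properties.
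\begin{itemize}
\item[(i)] The cells are nested, $Y_j\subset\dots\subset Y_0$, and for $\tau\in T_j$ each $w_l$, $l\le j$, is the center of a bowl of level $l$.
\item[(ii)] For $\tau\in T_j$, every $\gamma$-minimizer $z$ of $\mathcal R(\cdot,\tau)$ satisfies $|z-w_j|_\infty\le H_j/10$.
\end{itemize}
Both hold at the root for large $M$ and small $\iota$, since the levels $j\ge1$ add up to $O(M^{-\beta})$.

Consider a node at depth $j<J$. The sides of $T_j$ are at most $N^{-\lfloor j/p\rfloor}\le M^pH_j$, so $(z,\tau,U)$ varies by $O(H_j)$ on $Y_j\times T_j$. Replace $\mathcal E$ there by its first-order Taylor polynomial at one point. By (i), the levels up to $j$ are exact quadratics on $Y_j$. For small $\iota$, we obtain
\begin{equation}\label{eq:expand}
\mathcal R(z,\tau)=\mathcal R_0(\tau)+\omega|z-v|^2+\sum_{l>j}\lambda_{i(l)}\,b_l(z,\tau_{i(l)})+\mathrm{error},\qquad|\mathrm{error}|\le\iota'H_j^\beta .
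\end{equation}
Here $\lambda_i\in[\frac1{2p},\frac2p]$, $\omega\in[\frac1{2p},\frac4p]\cdot H_j^{\beta-2}$ and $v\in\R^D$ do not depend on $(z,\tau)$. Let $z$ be a $\gamma$-minimizer for some $\tau\in T_j$. No move inside $Y_j$ can lower the main terms of \eqref{eq:expand} by more than $3\iota'H_j^\beta$.

The sum over $l>j$ is periodic under $H_{j+1}\Z^D$. Suppose that a coordinate of $z-v$ exceeds $0.6H_{j+1}$ in absolute value. A step of length $H_{j+1}$ towards $v$ in that coordinate stays in $Y_j$, by (ii). It gains at least $0.2\,\omega H_{j+1}^2>3\iota'H_j^\beta$, which is impossible. Hence
\begin{equation}\label{eq:period}
|z-v|_\infty\le0.6H_{j+1}.
\end{equation}

There are at least $\lfloor B/5\rfloor^D$ points $w\in(H_{j+1}/B)\Z^D$ with $|w-v|_\infty\le H_{j+1}/10$. For each, create a child with $w_{j+1}=w$ by fixing the digit that centers a bowl of level $j+1$ at $w$. Property (i) follows from (ii) and \eqref{eq:period}. For $\tau\in T_{j+1}$, comparing $z$ with $w$ in \eqref{eq:expand} gives
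\[
H_{j+1}^{-\beta}\,b_{j+1}(z,\tau_{i(j+1)})\le C_{D,p}\big(M^{\beta-2}+M^{-\beta}+\iota'M^\beta\big)\le1/100 .
\]
So $z$ is within $H_{j+1}/10$ of a center of level $j+1$. Since $|z-w|_\infty\le0.7H_{j+1}$, that center is $w$. This proves (ii) for the child.

We also need different children to be far apart. On $Y_{j+1}$, the level $j+1$ term in \eqref{eq:expand} is $\omega'|z-w|^2$, where $\omega'=\lambda_{i(j+1)}H_{j+1}^{\beta-2}\ge\omega$. Together with $\omega|z-v|^2$, it forms a quadratic with vertex
\[
v_w=\frac{\omega v+\omega'w}{\omega+\omega'} .
\]
The remaining levels are periodic under $H_{j+2}\Z^D$, and $0.2\,\omega H_{j+2}^2>3\iota'H_j^\beta$. The argument for \eqref{eq:period} now gives $|z-v_w|_\infty\le0.6H_{j+2}$. The vertices of different children are at least $H_{j+1}/(2B)\ge2.5H_{j+2}$ apart. So their $\gamma$-minimizers are at least $H_{j+2}$ apart, whatever the later digits are.

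\emph{Step 4: conclusion.} The tree has at least $H_J^{-\kappa}$ leaves. Choose one $\tau$ in each, and choose $\pi$ so that $V(\theta)=0$. By Steps 2 and 3, the sets $X_\theta$ have diameter at most $CH_J$ and mutual distances at least $H_{J+1}$. Given $h$, let $J$ be least with $CH_J\le h$. Since $\beta<\nu$, we have $\gamma\le\iota'H_J^\beta$ for small $h$. Lemma \ref{lem:lower} applies.

If $q=2$ or $d\ge3q-4$, take $D=d-p+1$. Then $\min(\alpha p,D)=\min(\alpha p,d)$, which proves the Lipschitz case.

In the remaining cases, take $D=d$ and let the input be $z$ alone. Choose a Borel map $s(z)$ onto a countable dense set of values of $s$, with every level set dense in $X$. The model $\mu_0(z,s(z),t)$ is of class (L). Apply Steps 1--3 with $Z$ independent of $s$. By continuity and density, $V$ equals the infimum over all pairs $(z,s)$. Each $X_\theta$ is a nonempty set of $\gamma$-minimizers of $\mathcal R(\cdot,\tau)$. So Lemma \ref{lem:lower} applies again.
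\end{proof}

\section{Conclusions and Future Work}\label{sec:end}

In this paper, we found the optimal worst-case exponents for mining the validity domain of a separated STL template with $q\ge2$ parameters under a Mat\'ern prior. Without noise, they are $\min(q-1,d)/\nu$ for class (S) and $\min\{(q-1)\min(\nu,2),d\}/\nu$ for class (L). Noise of fixed size adds $2$ to each. One algorithm attains both, without being told the class.

Several questions remain. For smooth nominal models with $\nu\le2$, Theorem \ref{thm:general} applies, but we do not know the exact exponent in general. We have not treated templates that use the same threshold in both directions. Our constants can be very large in $d$ and in the size of the formula. Finally, the synthesis and falsification steps are nonconvex problems on the surrogate model, and we have not bounded the time needed to solve them.

\end{document}
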